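# Sharp Centering Tolerances for Nested Barrier Decomposition of Multistage Stochastic Convex Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Mehrotra bounded the number of first stage Newton steps in barrier decomposition, assuming that all later centering problems are solved exactly. They asked how far this assumption can be relaxed. We answer this for every scenario tree when each node stops on its computed Newton decrement. The answer involves two numbers, $R$ and $S$, determined by the tree and the tolerances. For a common tolerance $\kappa$ and $T$ stages, $R=(T-1)\kappa^2$, and $S$ is $\kappa^4$ times the sum of the heights of the recourse nodes.

If $R\le1$, inexact solutions give valid cuts for any number of scenarios. If $R>1$, two linear programs with opposite optimal decisions can send identical information to the first stage. The nested algorithm started from analytic centers can also converge to the worst first stage decision. With the tolerance of Chen and Mehrotra this happens with 58 stages.

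If $S$ is below an absolute constant, the short step iteration bound remains valid. If $S$ is above another, no first stage method that learns the recourse costs only from the inexact solves can guarantee a point near the central path.

## 1 Introduction

We study how accurately the subproblems of a nested barrier decomposition must be solved. Consider a scenario tree with root $0$, $T$ stages, and $K(t)$ nodes at stage $t$. Node $v$ has parent $a(v)$ and set of children $\mathrm{ch}(v)$. The problem is

$$\min\ \sum_v c_v^Tx_v\quad\text{s.t.}\quad x_v\in G_v\ \text{ for all } v,\qquad Q_vx_v=q_v+T_vx_{a(v)}\ \text{ for } v\ne0. \tag{1}$$

Our assumptions are those of Chen and Mehrotra [2]. Each $G_v$ is compact and convex with nonempty interior, and has a self-concordant barrier $B_v$ with complexity value $\vartheta_v$. We write $\tilde\vartheta=\sum_v\vartheta_v$. Each $Q_v$ has full row rank, and the costs include the probabilities. Recourse is complete: for each interior $x_{a(v)}$, the constraint at $v$ has an interior solution. First stage equations have been eliminated.

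Extending Zhao [14] and Mehrotra and Özevin [7], the paper [2] gives bounds of $O(\sqrt{\tilde\vartheta}\ln(\mu^0/\epsilon))$ first stage Newton steps for a short step method and $O(\tilde\vartheta\ln(\mu^0/\epsilon))$ for a long step method. Both bounds assume exact centering at all later stages. The recursive algorithm of [2], however, ends a centering loop once its Newton decrement is at most $(2-\sqrt3)/2$. Inexact centering works well in two-stage experiments [8]. Section 6 of [2] asks whether this persists with more stages, and how the analysis should be extended.

Let node $v\ne0$ stop when its computed decrement is at most $\kappa_v\in(0,1]$. With an empty maximum equal to zero, define

$$r_v=\kappa_v^2+\max_{s\in \mathrm{ch}(v)}r_s,\qquad R=\max_{v\ne0}r_v,\qquad S=\sum_{v\ne0}\kappa_v^2r_v. \tag{2}$$

We show that $R$ governs optimality, with exact threshold 1 (Theorems 3.1 and 5.1). The number $S$ governs proximity to the central path, up to absolute constants (Theorems 3.3 and 4.1). The lower bounds in Theorems 4.1 and 5.1 hold for every tree. They use linear programs with logarithmic barriers, one first stage variable, and at most seven variables per node. They allow the solver to return any point that passes the tests. Theorem 5.2 gives a failure on a path that needs no such freedom.

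For a common tolerance the thresholds are as follows.

| Tree | Largest tolerance for optimality | Largest tolerance for following the central path |
|---|---|---|
| Two stages, $K$ scenarios | $1$ | $\Theta(K^{-1/4})$ |
| Binary tree, $K$ leaves | $(T-1)^{-1/2}$ | $\Theta(K^{-1/4})$ |
| $K$ paths meeting at the root | $(T-1)^{-1/2}$ | $\Theta(K^{-1/4}T^{-1/2})$ |
| General | $(T-1)^{-1/2}$ | $\Theta\big((\sum_{t\ge2}(T-t+1)K(t))^{-1/4}\big)$ |

The closest earlier work is that of Tran-Dinh, Necoara, Savorgnan and Diehl [12], continued by Liu and Tran-Dinh [5]. It gives sufficient conditions for Lagrangian decomposition with one level of subproblems. In [12] the combined error of all blocks must be below a constant in the local norm, which amounts to order $K^{-1/2}$ per block when shared equally. We know of no earlier matching lower bounds for centering tolerances on trees. The theory of inexact Benders cuts [3, 13] starts from subproblem solutions of known accuracy. Our question is whether the centering test provides them.

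We use several known ideas. The recursion in Section 2 is block elimination on a tree; see, e.g., [11]. On a path, Theorem 3.1 is essentially the classical fact that a Newton step of length at most one gives a dual feasible point [10]. Fourth powers of Newton steps control centering errors in Mądry [6], and blockwise neighborhoods appear in Lee, Song and Zhang [4]. Lemma 2.2 adapts the truncation argument of the Marcinkiewicz interpolation theorem. We also use a weighted long-path decomposition [1].

Section 2 describes the centering test and the Newton direction on a tree. Section 3 gives sufficient tolerances. Sections 4 and 5 contain the lower bounds, and Section 6 concludes.

## 2 Inexact Barrier Recourse

### 2.1 The Nested Centering Test

For $\mu>0$ let
$$F(x,\mu)=\sum_v\big(c_v^Tx_v/\mu+B_v(x_v)\big).$$
Let $f(x_0,\mu)$ be the minimum of $F$ over feasible $x$ with first stage decision $x_0$. The function $f(\cdot,\mu)$ is self-concordant [2], and we denote its Newton decrement by $\lambda(x_0,\mu)$. Let $\bar\eta(x_0)$ be the optimal recourse cost in (1).

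At a strictly feasible $x$, compute from the leaves upward

$$g_v=\frac{c_v}{\mu}+\nabla B_v(x_v)+\sum_{s\in \mathrm{ch}(v)}p_s,\qquad M_v=\nabla^2B_v(x_v)+\sum_{s\in \mathrm{ch}(v)}P_s,$$

and, for $v\neq0$,

$$J_v=M_v^{-1}Q_v^T(Q_vM_v^{-1}Q_v^T)^{-1}T_v,\qquad p_v=J_v^Tg_v,\qquad P_v=J_v^TM_vJ_v .$$

These are the derivative formulas of [2, Lemma 2.2], divided by $\mu$ and evaluated at $x$. At the exact recourse solution they give $g_0=\nabla f$ and $M_0=\nabla^2f$. The computed decrement at $v$ is
$$\delta_v=\max\{g_v^Td \mid Q_vd=0,\ d^TM_vd\le1\},$$
where the equation is absent at the root.

**Definition 2.1** A strictly feasible $x$ is *admissible* at $\mu$ if $\delta_v\le\kappa_v$ for all $v\ne0$. An *admissible solver* answers a query $(x_0,\mu)$ with an admissible $x$ extending $x_0$. Its *report* consists of $x$ and, for each child $s$ of the root, $p_s$, $P_s$ and the cost of $x$ on the subtree of $s$. A *first stage method* knows all data except the recourse costs and may request any number of reports. □

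We use the following standard facts [9, Chapter 4; 10]. Let $\psi$ be a nondegenerate self-concordant function with minimizer $x^*$, local norm $\|\cdot\|_x$, and decrement $\lambda$ at $x$. Put $\omega(t)=t-\ln(1+t)$, $\omega_*(t)=-t-\ln(1-t)$, and $t=\|z-x\|_x$.

* **(F1)** If $t<1$, then $z$ is in the domain, $(1-t)\|h\|_x\le\|h\|_z\le\|h\|_x/(1-t)$, and $\|\nabla\psi(z)-\nabla\psi(x)-\nabla^2\psi(x)(z-x)\|_x^*\le t^2/(1-t)$.
* **(F2)** For $z$ in the domain, $(\nabla\psi(z)-\nabla\psi(x))^T(z-x)\ge t^2/(1+t)$ and $\psi(z)\ge\psi(x)+\nabla\psi(x)^T(z-x)+\omega(t)$.
* **(F3)** $\psi(x)-\psi(x^*)\ge\omega(\lambda)$. If $\lambda<1$, then $\psi(x)-\psi(x^*)\le\omega_*(\lambda)$ and $\|x^*-x\|_x\le\lambda/(1-\lambda)$.
* **(F4)** A damped Newton step lowers $\psi$ by at least $\omega(\lambda)$ and leaves a decrement at most $2\lambda^2$. If $\lambda<1$, a full step leaves a decrement at most $(\lambda/(1-\lambda))^2$.
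* **(F5)** $\vartheta_v\ge1$, and $\nabla B_v(x)^T(z-x)\le\vartheta_v$ for $z\in G_v$.

### 2.2 Properties of the Newton Direction on a Tree

Fix a strictly feasible $x$, and let $\langle h,h'\rangle=\sum_vh_v^T\nabla^2B_v(x_v)h'_v$. Norms without subscripts refer to this inner product or to one of its blocks. Let
$$\mathcal L=\{h\mid Q_vh_v=T_vh_{a(v)}\text{ for }v\ne0\},\qquad \mathcal L^+=\{h\in\mathcal L\mid h_0=0\}.$$
Let $\mathcal L_v$ consist of the $h\in\mathcal L$ supported on the subtree of $v$. Let $E_v$ be the orthogonal complement of $\bigoplus_{s\in \mathrm{ch}(v)}\mathcal L_s$ in $\mathcal L_v$.

**Lemma 2.1** *The space $\mathcal L_v$ is the orthogonal sum of the $E_k$ over the nodes $k$ in the subtree of $v$. Each $d$ with $Q_vd=0$ is the $v$-block of a unique $e_v(d)\in E_v$. This is the shortest vector of $\mathcal L_v$ with that block, and*
$$\|e_v(d)\|^2=d^TM_vd,\qquad \nabla F^Te_v(d)=g_v^Td .$$
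*In particular, $\delta_v$ is the norm of the linear form $\nabla F$ on $E_v$.*

**Proof:** The first statement follows by induction, since different children have disjoint subtrees.

For any $d$, define $e_v(d)=h$ by $h_v=d$, by $h_s=J_sh_{a(s)}$ at the proper descendants of $v$, and by zero elsewhere. The vector $J_sd$ minimizes $y^TM_sy$ subject to $Q_sy=T_sd$. Induction from the leaves therefore gives both identities, and shows that $e_v(d)$ is the shortest extension of $d$ satisfying the homogeneous constraints below $v$. If $Q_vd=0$, these extensions form a coset of $\bigoplus_{s\in\mathrm{ch}(v)}\mathcal L_s$ in $\mathcal L_v$. The shortest vector of this coset is its unique element in $E_v$. □

Let $D^v$ minimize $\nabla F^Th+\frac12\|h\|^2$ over $E_v$. Thus $D^v$ is the Newton direction of node $v$, extended to its descendants, and $\|D^v\|=\delta_v$. Put $D=\sum_{v\ne0}D^v$. Writing $h\in\mathcal L$ as $e_0(h_0)$ plus an element of $\mathcal L^+$ gives

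$$\nabla F^Th+\langle D,h\rangle=g_0^Th_0\qquad(h\in\mathcal L). \tag{3}$$

The norm of $D$ can be large. The next lemma controls its blocks.

**Lemma 2.2** *If $x$ is admissible, then $\max_k\|D_k\|^2\le R$ and $\sum_k\|D_k\|^4\le6S$.*

**Proof:** Write $v\preceq k$ if $v$ is $k$ or an ancestor of $k$. Only such $v$ contribute to block $k$. By orthogonality, for any set $U$ of nodes,

$$\Big\|\sum_{v\in U}D^v_k\Big\|^2\le\Big\|\sum_{v\in U,\,v\preceq k}D^v\Big\|^2=\sum_{v\in U,\,v\preceq k}\delta_v^2. \tag{4}$$

This proves the first bound.

For $t>0$ take $U=\{v\ne0\mid r_v\le t\}$. If the last sum in (4) is nonempty, it is at most the value of $r_v$ at its node nearest the root. Hence it is at most $t$. With $D'=\sum_{v:\,r_v>t}D^v$, we obtain $\|D_k\|\le\sqrt t+\|D'_k\|$. Therefore
$$\sum_k\big(\|D_k\|-\sqrt t\big)_+^2\le\|D'\|^2\le\sum_{v:\,r_v>t}\kappa_v^2 .$$
Integrate over $t>0$. The right side gives $S$, and $\int_0^\infty(b-\sqrt t)_+^2\,dt=b^4/6$ for $b\geq0$. □

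Join each non-leaf node $v\ne0$ to one child with largest $r_s$. This partitions the recourse nodes into paths $\Gamma$, each ending at a leaf. Put $\tau_\Gamma^2=\sum_{v\in\Gamma}\kappa_v^2$. The $r_v$ are the tail sums along these paths, so $2\sum_{v\in\Gamma}\kappa_v^2r_v=\tau_\Gamma^4+\sum_{v\in\Gamma}\kappa_v^4$. Hence

$$S\le\sum_\Gamma\tau_\Gamma^4\le2S,\qquad R=\max_\Gamma\tau_\Gamma^2\le\sqrt{2S}. \tag{5}$$

Our lower bounds hide a change of costs by symmetry.

**Lemma 2.3** *Let two problems differ only by a vector $\Delta c$ of recourse costs. Let $\Sigma$ be a linear involution that acts on each block separately, fixes the root block, preserves the feasible set and the barriers, and satisfies $\Sigma^T\Delta c=-\Delta c$. At any strictly feasible $x$ with $\Sigma x=x$, the two problems give the same report.*

**Proof:** The matrices $P_s$ do not depend on the costs. The map $\Sigma$ preserves $\mathcal L$ and the norm, so it fixes $e_0(d)$. Thus $\Delta c_v$ annihilates both $x_v$ and $e_0(d)_v$ for every $v$. Finally, $p_s^Td$ is the contribution of the subtree of $s$ to $\nabla F^Te_0(d)$. □

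## 3 Tolerances That Suffice

### 3.1 Valid Cuts and a Long Step Algorithm

**Theorem 3.1** *Let $R\le1$ and let $x$ be admissible at $\mu$. Put $C=\sum_{v\ne0}c_v^Tx_v$ and $p=\sum_{s\in \mathrm{ch}(0)}p_s$. Then $\bar\eta(x_0)\le C$, and*
$$\bar\eta(z_0)\ge C+\mu p^T(z_0-x_0)-4\mu\tilde\vartheta\qquad(z_0\in G_0).$$
*If also $\delta_0^2+R\le1$, then the cost of $x$ is within $4\mu\tilde\vartheta$ of the optimal value of (1).*

**Proof:** The upper bound holds because $x$ is feasible. Let $z$ be feasible, $h=z-x$, and $y=x+h/2$. By (F5) and (F2),
$$2\vartheta_v\ge\nabla B_v(y_v)^Th_v\ge\nabla B_v(x_v)^Th_v+\frac{\|h_v\|^2}{2+\|h_v\|}\ge\nabla B_v(x_v)^Th_v+\|h_v\|-2 .$$
Lemma 2.2 gives $\|D_v\|\le1$. Hence
$$\nabla B_v(x_v)^Th_v+\langle D_v,h_v\rangle\le2\vartheta_v+2\le4\vartheta_v .$$
Cancel the root terms in (3), using $D_0=0$, and substitute this inequality. We obtain $\sum_{v\ne0}c_v^Th_v/\mu\ge p^Th_0-4\tilde\vartheta$, which is the cut.

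For the last statement replace $D$ by $D+D^0$. Its blocks have norm at most one by (4), and the right side of (3) becomes zero. □

Thus, when $R\le1$, any admissible solver provides values and subgradients of $\bar\eta$ to any desired accuracy. The theorem also yields an algorithm that needs no exact solves.

> **Algorithm 1** Warm started long step algorithm
>
> Start from a strictly feasible $x$ and $\mu=\mu^0$, with a root tolerance $\kappa_0>0$.
>
> 1. While some node $v$ has $\delta_v>\kappa_v$, set $x:=x+D^v/(1+\delta_v)$.
> 2. If $\mu\le\epsilon$, stop. Otherwise halve $\mu$ and return to step 1.

**Theorem 3.2** *Let $\kappa_0^2+R\le1$ and $\mu^0>\epsilon$, and suppose initially $F(x,\mu^0)-\min F(\cdot,\mu^0)\le\tilde\vartheta$. Put $L=\lceil\log_2(\mu^0/\epsilon)\rceil$. Algorithm 1 stops at a $4\epsilon\tilde\vartheta$-optimal point, and the sum of $\omega(\kappa_v)$ over its Newton steps is at most $(4L+1)\tilde\vartheta$.*

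**Proof:** Let $\Phi=F(x,\mu)-\min F(\cdot,\mu)\ge0$. A step at $v$ lowers $\Phi$ by at least $\omega(\kappa_v)$, by (F4) on $x+E_v$. When step 1 ends, Theorem 3.1 applies. If $z$ minimizes $F(\cdot,\mu/2)$, then
$$F(x,\mu/2)-F(z,\mu/2)=F(x,\mu)-F(z,\mu)+c^T(x-z)/\mu\le\Phi+4\tilde\vartheta .$$
There are $L$ halvings. □

With $\kappa_0^2=1/2$ and $\kappa_v^2=1/(2T)$ for $v\neq0$, this gives $O(\tilde\vartheta L)$ first stage steps and $O(T\tilde\vartheta L)$ steps at all nodes together.

### 3.2 A Short Step Algorithm with Any Admissible Solver

**Lemma 3.1** *Let $S\le10^{-6}$, let $x$ be admissible, and put $H=\nabla^2f(x_0,\mu)$. Then*
$$\|g_0-\nabla f(x_0,\mu)\|_{H^{-1}}\le6\sqrt S,\qquad 0.92\,H\preceq M_0\preceq H/0.92 .$$

**Proof:** By (5), $\sqrt R\le0.0377$. Apply (F1) to each block. The point $x'=x+D$ is strictly feasible, and by (3),
$$\nabla F(x')^Th=g_0^Th_0+\varrho^Th\qquad(h\in\mathcal L),$$
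where $\varrho=\nabla F(x')-\nabla F(x)-\nabla^2F(x)D$. By (F1) and Lemma 2.2,
$$\|\varrho\|_{x'}^*\le\frac{(\sum_k\|D_k\|^4)^{1/2}}{(1-\sqrt R)^2}\le2.65\sqrt S .$$
This also bounds the decrement of $F$ at $x'$ on $x'+\mathcal L^+$. By (F3), the exact recourse solution $x^*$ satisfies $t:=\|x^*-x'\|_{x'}\le2.66\sqrt S$.

For $h\in\mathcal L$ we have $\nabla F(x^*)^Th=\nabla f^Th_0$. Hence (F1) gives
$$|(\nabla f-g_0)^Th_0|\le\Big(2.65\sqrt S+\frac t{1-t}\Big)\frac{\|h\|_{x^*}}{1-t}\le6\sqrt S\,\|h\|_{x^*}.$$
Moreover, $\|h\|_x^2/\|h\|^2_{x^*}$ lies between $(1-\sqrt R)^2(1-t)^2\ge0.92$ and its reciprocal. Minimize over $h\in\mathcal L$ with given $h_0$ and use Lemma 2.1. □

**Theorem 3.3** *Let $S\le10^{-6}$ and $\lambda(x_0,\mu^0)\le0.1$. With any admissible solver, the iteration*
$$x_0:=x_0-M_0^{-1}g_0,\qquad \mu:=\mu\big/\big(1+0.04/\sqrt{\tilde\vartheta}\big)$$
*maintains $\lambda(x_0,\mu)\le0.1$. After $O(\sqrt{\tilde\vartheta}\ln(\mu^0/\epsilon))$ iterations the solver returns a $4\epsilon\tilde\vartheta$-optimal point. If $\mu$ is held fixed, finitely many Newton steps give $\lambda\le13\sqrt S$.*

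**Proof:** Let $\lambda\le0.1$, $b=6\sqrt S\le0.006$, and $d=-M_0^{-1}g_0$. Lemma 3.1 gives
$$\|d\|_H\le1.087(\lambda+b)\le0.1153,\qquad \|\nabla f+Hd\|_{H^{-1}}\le b+0.087(\lambda+b).$$
By (F1), the decrement after the step satisfies
$$\lambda^+\le\frac{b+0.087(\lambda+b)+0.142(\lambda+b)}{0.884}\le0.3\lambda+9\sqrt S\le0.04 .$$
This proves the last statement.

Now let $\theta=0.04/\sqrt{\tilde\vartheta}$ and $\mu^+=\mu/(1+\theta)$. At the exact recourse solution for the new $x_0$ and the old $\mu$, the decrement of $F(\cdot,\mu)$ on $\mathcal L$ is $\lambda^+$. Since
$$\nabla F(\cdot,\mu^+)=(1+\theta)\nabla F(\cdot,\mu)-\theta\,\nabla\textstyle\sum_vB_v,$$
the decrement of $F(\cdot,\mu^+)$ there is at most $0.0816$. By (F3),
$$f(x_0,\mu^+)-\min f(\cdot,\mu^+)\le\omega_*(0.0816)<\omega(0.1),$$
and so $\lambda(x_0,\mu^+)<0.1$.

At every query $\delta_0\le0.106/\sqrt{0.92}$, so $\delta_0^2+R\le1$ and Theorem 3.1 applies. □

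## 4 A Lower Bound for Following the Central Path

We now show that the error $\sqrt S$ is unavoidable on every tree. We first record a scalar fact. Let $y(\ell)$ minimize $y/\mu-\ln y-\ln(\ell-y)$, and let $\sigma(\ell)^{-2}$ be the second derivative there. The optimality condition is $1/y-1/(\ell-y)=1/\mu$, so both $y$ and $\ell-y$ increase with $\ell$. Therefore

$$\sigma(\ell)\text{ is increasing in }\ell,\qquad \sigma(\ell)\le y(\ell)\le\min\{\mu,\ell\}. \tag{6}$$

**Theorem 4.1** *Take any tree and tolerances with $R\le1$. There are linear programs $\mathcal I_0,\mathcal I_1$ of the form (1), differing only in recourse costs, with logarithmic barriers, a scalar first stage, and at most seven variables per node, such that:*

*(i) For every query, the exact recourse solution of $\mathcal I_0$ is admissible for $\mathcal I_1$ and gives the same report in both problems.*

*(ii) For all sufficiently small $\mu$ and all interior $x_0$, their first stage decrements satisfy*
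$$\max\{\lambda_0(x_0,\mu),\lambda_1(x_0,\mu)\}\ge\min\{1/2,\ \sqrt S/64\}.$$

**Proof:** *Construction.* For each path $\Gamma$ of the partition in (5), and each $v\in\Gamma$, put
$$\zeta=\frac{\tau_\Gamma}4,\qquad \beta=\frac{2\zeta^2}{1-\zeta^2},\qquad \pi_v=\frac{\kappa_v^2}{\tau_\Gamma^2},\qquad \alpha_v=\Big(\frac{\pi_v}{1-\zeta^2+\zeta^2\pi_v}\Big)^{1/2}.$$
We omit the index $\Gamma$ on $\zeta$ and $\beta$. Then $\zeta\le1/4$, $\tau_\Gamma^2/8\le\beta<1$, $\alpha_v^2\le\min\{1,16\pi_v/15\}$, and

$$\sum_{v\in\Gamma}\frac{\alpha_v^2}{1-\zeta^2\alpha_v^2}=\frac1{1-\zeta^2}. \tag{7}$$

The root has a variable $x_0=\xi_0\in[-1,1]$. Node $v\ne0$ has variables $\xi_v,w_v\in[-1,1]$ and $u_v^\pm\in[0,2]$, with
$$\xi_v=\xi_{a(v)},\qquad w_v=w_{a(v)}+\alpha_v(u_v^+-u_v^-).$$
At the first node of each path, replace $w_{a(v)}$ by zero. The leaf $k$ of $\Gamma$ has three more variables $y_1,y_2,y_3\in[0,2]$, with
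$$y_1-y_2=w_k,\qquad y_1+y_2-2y_3=\beta\xi_k .$$
Recourse is complete: take $u_v^\pm=1$, $y_{1,2}=1\pm w_k/2$, and $y_3=1-\beta\xi_k/2$.

In $\mathcal I_0$ every $u$ and $y$ variable has cost 1, and all other costs vanish. In $\mathcal I_1$ we add the cost $-2\zeta w_k$ at each leaf.

*Proof of (i).* Let $\Sigma$ exchange $u_v^+$ with $u_v^-$, exchange $y_1$ with $y_2$, and negate every $w_v$. The exact recourse solution of $\mathcal I_0$ is unique, so it is fixed by $\Sigma$. By Lemma 2.3 the reports agree. Since $u_v^+$ and $u_v^-$ can be increased together, both equal $y(2)$.

At this point the gradient for $\mathcal I_0$ vanishes on $\mathcal L^+$. Thus $\delta_v$ in $\mathcal I_1$ is the norm of $\Delta c/\mu$ on $E_v$.

Let $v\in\Gamma$ and $h\in E_v$, and write $h[z]$ for the component of $h$ on a variable $z$. All $\xi$ components vanish, so the constraints separate over the paths. As a shortest extension, $h$ is supported on $\Gamma$.

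We claim that $|h[w_k]|\le|h[w_v]|$ at the leaf $k$ of $\Gamma$. After minimizing over the $u$ and $y$ components, the squared norm below $v$ is a positive combination of the terms $h[w_s]^2$ and $(h[w_s]-h[w_{a(s)}])^2$. Truncating every $h[w_s]$ to $[-|h[w_v]|,|h[w_v]|]$ increases none of these terms. Uniqueness of the shortest extension proves the claim.

By (6),
$$|h[w_v]|=\alpha_v\,|h[u_v^+]-h[u_v^-]|\le\sqrt2\,\alpha_v\mu\|h\| .$$
Hence $\delta_v\le2\sqrt2\,\zeta\alpha_v\le\sqrt{8/15}\,\kappa_v$.

*Proof of (ii).* Let $f_j$ be the first stage barrier objective of $\mathcal I_j$. Measure all variables in units of $\mu$, and put $x_0=\mu t$ and $\phi(y)=y-\ln y$. Up to constants, the barrier terms for the upper bounds on $u,y$ and for the bounds on $\xi,w$ become $-\ln(1-\mu z/2)$ and $-\ln(1-\mu^2z^2)$. They are nonnegative and tend to zero pointwise as $\mu\to0$.

Consequently, after subtracting a constant depending on $\mu$, the value $f_j(\mu t,\mu)$ tends to a limit $\varphi_j(t)$. This limit is the sum over $\Gamma$ of the minimum of

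$$\sum_{v\in\Gamma}\big[\phi(u_v^+)+\phi(u_v^-)-j\zeta\alpha_v(u_v^+-u_v^-)\big]+\sum_{i=1}^3\phi(y_i)-j\zeta(y_1-y_2) \tag{8}$$

subject to
$$\sum_{v\in\Gamma}\alpha_v(u_v^+-u_v^-)=y_1-y_2,\qquad y_1+y_2-2y_3=\beta t .$$
Here we divided the added cost equally between the two expressions for $w_k$.

The unconstrained minimizer of (8) is
$$u_v^\pm=\frac1{1\mp j\zeta\alpha_v},\qquad y_1=\frac1{1-j\zeta},\qquad y_2=\frac1{1+j\zeta},\qquad y_3=1 .$$
By (7) it satisfies both constraints when $t=j$. At this minimizer the form $y_1+y_2-2y_3$ has dual local norm at most $\sqrt{16/9+5}<2.61$. Any point feasible for $t=1/2$ is therefore at local distance at least $\beta/5.22\ge\tau_\Gamma^2/42$ from it. Using (F2), the inequality $\omega(r)\ge r^2/(2+2r)$, and (5), we get
$$\varphi_j(1/2)-\varphi_j(j)\ge\sum_\Gamma\frac{\tau_\Gamma^4}{3612}\ge\frac S{3612}.$$

For small $\mu$ it follows that $f_j(\mu/2,\mu)-f_j(j\mu,\mu)>S/4096$ for $j=0,1$. By convexity, $f_0-\min f_0>S/4096$ when $x_0\ge\mu/2$, and $f_1-\min f_1>S/4096$ when $x_0\le\mu/2$. Now (ii) follows from (F3), since $\omega_*(\lambda)\le\lambda^2$ for $\lambda\le1/2$. □

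By (i), a first stage method can be made to produce the same output on both problems. By (ii), that output has decrement at least $\min\{1/2,\sqrt S/64\}$ for one of them. A randomized method suffers this error with probability at least $1/2$ on one of them. A centered starting point gives no help, since the common analytic center serves both problems for large $\mu^0$.

The example also prevents termination. In $\mathcal I_1$, an admissible solver may return the exact recourse solution of either problem, making $\delta_0$ equal to either $\lambda_0$ or $\lambda_1$. If $S\ge1024$ and $\mu$ is small, it can keep $\delta_0\ge1/2$ at every $x_0$. A first stage centering loop with tolerance below $1/2$ then runs forever, whatever steps it takes.

## 5 Lower Bounds for Optimality

### 5.1 Sharing a Decrement Among the Stages

Throughout this section $R>1$. Choose a path $1,\dots,m$ starting at a child of the root with $\sum_i\kappa_i^2=R$. Then $m\ge2$. Put $\pi_i=\kappa_i^2/R$, and define
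$$\frac{A_i}{1+A_i}=\sum_{j\ge i}\pi_j\quad(2\le i\le m+1),\qquad \alpha_i=\sqrt{A_i-A_{i+1}}\quad(2\le i\le m).$$
These coefficients divide the squared norm of a linear form among the stages in the proportions $\pi_i$.

**Lemma 5.1** *Let $0<\rho\le\sigma$. On vectors $(w_1,u_2,\dots,u_m)$, put $w_m=w_1+\sum_{i\ge2}\alpha_iu_i$ and use the squared norm $w_m^2/\rho^2+\sum_{i\ge2} u_i^2/\sigma^2$. Let $V_i$ be the squared norm of the form $w_m$ on the subspace where the coordinates with index below $i$ vanish. Then $V_i\le\rho^2$ and $V_i-V_{i+1}\le\sigma^2\pi_i$ for $1\le i\le m$.*

**Proof:** Put $A_1=\infty$. By the Cauchy–Schwarz inequality, $V_i=V(A_i)$, where
$$V(A)=\frac{\sigma^2A}{1+\sigma^2A/\rho^2},\qquad V(\infty)=\rho^2.$$
Since $V'(A)\le\sigma^2/(1+A)^2$, integration over $[A_{i+1},A_i]$ gives the result. □

By Lemma 2.1, differences of this kind are squared norms on the spaces $E_i$.

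### 5.2 Opposite Problems with the Same Reports

**Theorem 5.1** *Take any tree and tolerances with $R>1$. There are $\theta>0$ and two linear programs of the form (1), differing only in recourse costs, with logarithmic barriers, $G_0=[0,1]$, and at most seven variables per node, such that:*

*(i) Their first stage objectives, including optimal recourse, are $\theta x_0$ and $-\theta x_0$.*

*(ii) Every query has an answer that is admissible for both and gives the same report in both.*

*Thus no first stage method can guarantee an error below half the range of the objective.*

**Proof:** *Construction.* A node off the chosen path has one variable in $[-1,1]$, constrained to equal zero. The root has cost $\theta x_0$. Node $i$ of the path has a variable $\xi_i\in[0,1]$ with $\xi_i=\xi_{i-1}$, where $\xi_0=x_0$.

Let $\Lambda\ge2$ and $\Lambda'=1+\sqrt2(\Lambda+1)/\alpha_m$. The path carries two copies of the system
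$$w_i=w_{i-1}+\alpha_i(u_i^+-u_i^-)/\sqrt2,\qquad u_i^\pm\in[0,\Lambda']\qquad(2\le i\le m),$$
$$|w_i|\le\Lambda\quad(1\le i<m),\qquad 0\le w_m\le\xi_m .$$
Variables with index $i$ belong to node $i$. Recourse is complete: take $u_i^+=u_i^-$ for $i<m$, and note that $\Lambda'$ is large enough to reach $w_m=\xi_m/2$.

Every $u_i^\pm$ has cost 1. The costs on the two copies of $w_m$ are $(0,1)$ in the first problem and $(-2\theta,1+2\theta)$ in the second. The optimal recourse costs are $0$ and $-2\theta x_0$. The latter is attained by $w_i\equiv x_0$ in the first copy, with all other $u$ and $w$ variables zero. This proves (i).

*The common answer.* In both copies set $u_i^\pm=y(\Lambda')$ and $w_i=y(x_0)$ for all $i$. Lemma 2.3, with $\Sigma$ exchanging the copies, shows that the reports agree.

*Admissibility.* On $\mathcal L^+$ the two copies are independent and orthogonal. In a copy where $w_m$ has cost $c$, the gradient is
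$$h\mapsto\frac{c-1}\mu\,h[w_m]+\sum_{i<m}\frac{2w_i}{\Lambda^2-w_i^2}\,h[w_i].$$
Since $0<w_i<1$, the second form has norm at most $\sqrt{2m}/\Lambda$.

Let $\|h\|_\circ$ be the norm in this copy with the barriers of $w_1,\dots,w_{m-1}$ omitted. Put $u_i=(u_i^+-u_i^-)/\sqrt2$. The directions that increase $u_i^+$ and $u_i^-$ together split off orthogonally. By (6), Lemma 5.1 applies to $\|\cdot\|_\circ$ with $\rho=\sigma(x_0)\le1$ and $\sigma=\sigma(\Lambda')\le\mu$.

Each omitted barrier has second derivative at most $5/\Lambda^2$. Also,
$$|h[w_i]|=\Big|h[w_m]-\sum_{j>i}\alpha_jh[u_j]\Big|\le\mu\sqrt{1+A_2}\,\|h\|_\circ .$$
Hence $\|h\|_\circ^2\le\|h\|^2\le(1+b\mu^2)\|h\|_\circ^2$, where $b=5m(1+A_2)/\Lambda^2$.

The squared norm of $h[w_m]$ on $\mathcal L_i$ therefore lies between $V_i-b\mu^2$ and $V_i$, because $V_i\le1$. Its squared norm on $E_i$ is at most $\mu^2(\pi_i+b)$. Combining the copies, in either problem,
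$$\delta_i\le\sqrt{(1+2\theta)^2+4\theta^2}\ \sqrt{\pi_i+b}+2\sqrt m/\Lambda .$$
This bound does not depend on $x_0$ or $\mu$. It tends to $\kappa_i/\sqrt R<\kappa_i$ as $\theta\to0$ and $\Lambda\to\infty$. Off the path $\delta_v=0$. This proves (ii). □

**Corollary 5.1** *Let all recourse nodes have the same tolerance $\kappa\le1$, and put $N=\sum_{t=2}^T(T-t+1)K(t)$. If $\kappa\le0.03N^{-1/4}$, the short step iteration of Theorem 3.3 works with every admissible solver. If $\kappa\ge6N^{-1/4}$, there is a pair of linear programs on this tree for which no first stage method can guarantee $\lambda<1/2$ when $\mu$ is small.*

**Proof:** We have $S=\kappa^4N$, which gives the first statement. In the second case $S\ge1024$, and Theorem 4.1 applies if $R\le1$.

If $R>1$, use Theorem 5.1. A decision with $\lambda<1/2$ is $4\mu\tilde\vartheta$-optimal, by Theorem 3.1 applied to its exact recourse solution with arbitrarily small tolerances. When $4\mu\tilde\vartheta<\theta/2$, no decision has this property in both problems. □

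### 5.3 Failure of the Nested Algorithm

The preceding bounds let the solver choose among admissible points. We now show that a natural recursive algorithm fails at the same threshold. It follows [2, Algorithm 2], which leaves the starting points open. We choose analytic centers, and end each call exactly at its target parameter.

> **Algorithm 2** Nested path following, called at node $v$ with target $\bar\mu$
>
> 1. Given the parent's decision, start at the analytic center of the subtree problem. Choose $\mu\ge\bar\mu$ large enough that all tests in the subtree pass there.
> 2. Call the algorithm at each child with target $\mu$, and compute $\delta_v$.
> 3. If $\delta_v>\kappa_v$, take a Newton step in $x_v$, damped if $\delta_v>2\kappa_v$, and go to step 2.
> 4. If $\mu=\bar\mu$, return. Otherwise set $\mu:=\max\{\bar\mu,\gamma_v\mu\}$ and go to step 2.

Here $0<\gamma_v<1$. At the root we assume $1-\gamma_0\le0.1/\sqrt{\tilde\vartheta}$ and $0<\kappa_0\le0.14$. These conditions include the choices in [2].

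**Theorem 5.2** *Let the tree be a path and let $R>1$. There is a linear program of the form (1), with at most three variables per stage and logarithmic barriers in which one inequality is repeated, such that the following holds. The first stage objective, including optimal recourse, is strictly decreasing on $G_0=[0,1]$. Algorithm 2 terminates for every target $\epsilon>0$, and its first stage output tends to $0$ as $\epsilon\to0$.*

**Proof:** *Construction.* Fix $1<\theta<\sqrt R$, and let $\Lambda$ be a large integer. Define polygons in the $(u,w)$ plane by
$$Z_i=[-\sqrt2,\sqrt2]\times[-\alpha_m\Lambda,\Lambda]\quad(i<m),\qquad Z_m=\{u\ge-1,\ w\ge-1,\ u+w\le\Lambda\}.$$
Let
$$G_i=\{(\xi_i,u_i,w_i)\mid 0\le\xi_i\le1,\ (u_i,w_i)\in\xi_iZ_i\}.$$
Use the logarithmic barrier of the facets of $G_i$, counting the facet $u_m+w_m\le\Lambda\xi_m$ with multiplicity $\Lambda$. The equations are
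$$\xi_i=\xi_{i-1}\quad(i\ge1,\ \xi_0=x_0),\qquad w_i=w_{i-1}+\alpha_iu_i\quad(i\ge2).$$
The objective is $x_0-\theta w_m/\Lambda$.

Recourse is complete. For $i<m$ take $u_i=0$. For $i=m$, the values of $w-\alpha_mu$ on the interior of $Z_m$ include $(-\alpha_m\Lambda,\Lambda)$.

By homogeneity the first stage objective is linear in $x_0$. The feasible point $x_0=1$, $u_i\equiv0$, $w_i\equiv\Lambda$ has cost $1-\theta<0$. Thus the slope is negative.

*The analytic centers.* Fix $x_0=1$ and use the coordinates $(u_1,\dots,u_m,w_m)$. As $\Lambda\to\infty$, the recourse barrier converges, with two derivatives and uniformly on compact sets, to
$$-\sum_{i<m}\ln(2-u_i^2)+\big(u_m-\ln(1+u_m)\big)+\big(w_m-\ln(1+w_m)\big).$$
Here we dropped the terms that do not depend on these coordinates. The limit has minimizer zero and identity Hessian there. By convexity, the analytic center tends to zero and its Hessian tends to the identity.

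Let $\hat x$ be this center, written as a full vector with first stage block 1. For $0<x_0<1$ the analytic center of the recourse problem is $x_0\hat x$, and the norm on $\mathcal L^+$ is divided by $x_0$. The barrier gradient vanishes on $\mathcal L^+$ there. By Lemma 5.1 with $\rho=\sigma=1$, the decrements at any parameter $\mu'$ satisfy

$$\delta_i\le\frac{\theta x_0}{\Lambda\mu'}\Big(\frac{\kappa_i}{\sqrt R}+o(1)\Big), \tag{9}$$

where $o(1)$ refers to $\Lambda\to\infty$ and does not depend on $x_0$ or $\mu'$.

*What the root computes.* Differentiating the optimality condition of the center $x_0\hat x$ shows that $\hat x$ is orthogonal to $\mathcal L^+$. Thus $e_0(1)=\hat x$. By Lemma 2.1, the values $g_0,M_0$ at this center are the first two derivatives of
$$\hat f(x_0,\mu)=F(x_0\hat x,\mu)=\frac{\bar c\,x_0}\mu-W\ln x_0-(m+1)\ln(1-x_0)+\text{const},$$
where $\bar c=1+o(1)$ and $W=\Lambda+4m-1$.

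If the decrement of $\hat f$ is at most one, then
$$\frac{\bar c}\mu-\frac W{x_0}+\frac{m+1}{1-x_0}\le\frac{\sqrt W}{x_0}+\frac{\sqrt{m+1}}{1-x_0},$$
and therefore

$$x_0/\mu\le(W+\sqrt W)/\bar c=\Lambda(1+o(1)). \tag{10}$$

Since $\theta<\sqrt R$, we can fix $\Lambda$ so large that (9) and (10) give $\delta_i<\kappa_i$ for all $i$ and all $\mu'\ge\mu$. The analytic center of a subtree, given its parent's block of $x_0\hat x$, is the restriction of $x_0\hat x$. Backward induction on the stage now shows that every recursive call returns this center without taking a Newton step.

*The run.* Initially the decrement of $\hat f$ is at most $\kappa_0$. The barrier part of $\hat f$ is a restriction of $\sum_vB_v$, so its complexity value is at most $\tilde\vartheta$. After an update of $\mu$, the decrement of $\hat f$ is at most
$$\frac{\kappa_0+(1-\gamma_0)\sqrt{\tilde\vartheta}}{\gamma_0}\le\frac{0.24}{0.9}<0.27 .$$
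From this range both kinds of Newton step reduce it quadratically, by (F4). By induction, every query satisfies (10), every recursive call returns the analytic center, and every root centering loop ends. The output satisfies $x_0\le\epsilon(W+\sqrt W)/\bar c$. □

For the tolerance $\kappa=(2-\sqrt3)/2$ of [2] we have $55<\kappa^{-2}<56$. With at most 55 stages, any point passing all tests is $4\mu\tilde\vartheta$-optimal by Theorem 3.1. With 57 stages, Theorem 5.2 applies. If the last stage is solved exactly, as in [2, Algorithm 2], appending a stage with one fixed variable gives a counterexample with 58 stages. This does not contradict the iteration bounds of [2], which assume exact centering at every recourse node.

## 6 Conclusions And Future Work

Exact centering can be replaced by a decrement test at each node, and we have determined the allowable tolerances for every tree. Valid cuts are guaranteed precisely when the squared tolerances sum to at most one along every path of recourse nodes. Following the central path with an arbitrary admissible solver requires $S=O(1)$, and a small constant bound on $S$ preserves the short step complexity. We have not optimized the constants $10^{-6}$ and $1024$.

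One question remains for $R<1$ and large $S$. Algorithm 1 solves the problem in this range, with a number of first stage steps linear in $\tilde\vartheta$ for a fixed root tolerance. Theorem 4.1 excludes guaranteed proximity to the central path, but it does not exclude an iteration bound of order $\sqrt{\tilde\vartheta}$ for a method that works in a wider neighborhood. We do not know whether such a bound holds with every admissible solver.

## References

[1] M. A. Bender and M. Farach-Colton. The level ancestor problem simplified. *Theoretical Computer Science*, 321(1):5–12, 2004.

[2] M. Chen and S. Mehrotra. Self-concordant tree and decomposition based interior point methods for stochastic convex optimization problem. Technical Report 2007-04, Northwestern University, 2007.

[3] V. Guigues. Inexact cuts in stochastic dual dynamic programming. arXiv:1809.02007, 2018.

[4] Y. T. Lee, Z. Song, and Q. Zhang. Solving empirical risk minimization in the current matrix multiplication time. *Conference on Learning Theory*, 2019.

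[5] D. Liu and Q. Tran-Dinh. An inexact interior-point Lagrangian decomposition algorithm with inexact oracles. arXiv:1904.09016, 2019.

[6] A. Mądry. Navigating central path with electrical flows: from flows to matchings, and back. *Symposium on Foundations of Computer Science*, 2013.

[7] S. Mehrotra and M. G. Özevin. Decomposition-based interior point methods for two-stage stochastic semidefinite programming. *SIAM Journal on Optimization*, 18(1):206–222, 2007.

[8] S. Mehrotra and M. G. Özevin. On the implementation of interior point decomposition algorithms for two-stage stochastic conic programs. *SIAM Journal on Optimization*, 19(4):1846–1880, 2009.

[9] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[10] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[11] S. K. Pakazad, A. Hansson, and M. S. Andersen. Distributed primal-dual interior-point methods for solving loosely coupled problems using message passing. arXiv:1502.06384, 2015.

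[12] Q. Tran-Dinh, I. Necoara, C. Savorgnan, and M. Diehl. An inexact perturbed path-following method for Lagrangian decomposition in large-scale separable convex optimization. *SIAM Journal on Optimization*, 23(1):95–125, 2013.

[13] G. Zakeri, A. B. Philpott, and D. M. Ryan. Inexact cuts in Benders decomposition. *SIAM Journal on Optimization*, 10(3):643–657, 2000.

[14] G. Zhao. A log-barrier method with Benders decomposition for solving two-stage stochastic linear programs. *Mathematical Programming*, 90(3):507–536, 2001.
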